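\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Minimax Rates for Dynamic Supervised Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
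Dynamic supervised principal component analysis reduces a classification
problem to a low-dimensional subspace that moves with an index variable. We
study how accurately this subspace can be estimated, uniformly in the index,
from $n$ observations of dimension $p$. We propose a local polynomial factor
regression and prove a nonasymptotic error bound for it. A minimax lower bound
matches it up to constants over a broad range of models, in which the means and
the loadings may differ in smoothness and strength, the angle between them may
be small, and the noise may vanish. In the setting of Ouyang, Wu, Hao and Zhang
(2024), the rate $p^{1/5}(\log p)^{2/5}n^{-2/5}$ improves to the optimal rate
$p^{1/10}n^{-2/5}+p^{1/2}(\log n/n)^2$. Consistent estimation there is possible
if and only if $p=o\{(n/\log n)^4\}$, whereas the earlier bound needs
$p=o(n^2)$.
\end{abstract}

\section{Introduction}

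In many classification problems the class distributions depend on an index
variable, such as time or tumor size. \citet{jiang} treated this situation in
high dimensions under a sparsity condition on the discriminant direction. When
sparsity is doubtful, a spiked covariance offers another route: the discriminant
direction then lies in a leading eigenspace of a total covariance matrix
\citep{hao,niu}. \citet{ouyang} combined the two ideas in Dynamic Supervised
Principal Component Analysis (DSPCA). Their main theorem bounds the error of the
estimated eigenspace uniformly in the index. It comes without a lower bound, so
the best attainable accuracy was left open.

More is known about unsupervised problems. Minimax rates for a static spiked
subspace were found by \citet{cai}. Kernel-weighted PCA for time-varying
loadings was studied by \citet{motta} and \citet{su}. \citet{wuzhou} noted the
difficulty of extending it to local polynomials, and applied sieves to
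autocovariances instead. \citet{hu} obtained pointwise rates for sparse dynamic
eigenvectors, and \citet{blocker} fitted geodesics of subspaces. The closest
minimax result is that of \citet{bienstock}, who estimate a drifting spiked
subspace at one time point from centered data. They assume a Lipschitz drift and
a constant noise variance, and their bounds agree up to logarithms when the
total noise energy exceeds the signal energy. The supervised problem has further
difficulties. The class means are unknown and move at their own speed, they may
be much weaker than the factors, and errors in the means and in the loadings
feed into each other.

In this article, we give a new estimator of the DSPCA subspace and show that it
is rate optimal. The contributions are threefold. First, our upper bound is of
smaller order than that of \citet{ouyang} throughout the range of their theorem.
It needs no fixed subspace containing the loadings, no smoothness of the noise
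level or design density, and no upper bound on the spikes. Second, we prove a
lower bound that matches it, logarithms included, in the setting of their
Corollary~1 and well beyond. The rate is the sum of a mean term and a loading
term, each with its own smoothness, and the loading term is divided by the sine
of the angle between the mean difference and the loadings. Third, we show that a
new estimator is needed, since the original one is suboptimal for every
bandwidth.

Section~\ref{sec2} reviews the model and the existing bound. Section~\ref{sec3}
presents the estimator, the theory and an extension to quadratic discriminant
analysis. All proofs are in the Supplementary Material.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or
spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the
largest absolute entry. The column space and smallest singular value of $A$ are
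$\col(A)$ and $s_{\min}(A)$, and $\be_j$ is the $j$th coordinate vector. For a
matrix function $F$ and $a>0$, put $q=\lceil a\rceil-1$ and
\[
|F|_a=\sup_{u\ne v}\|F^{(q)}(u)-F^{(q)}(v)\|/|u-v|^{a-q}.
\]
Positive constants $c,C$ may change from line to line, and $\lesssim$, $\asymp$,
$O(\cdot)$ hide such constants.

\section{Supervised Dimension Reduction with an Index Variable}
\label{sec2}

\subsection{The Model and the Target Subspace}

We observe independent copies $(x_i,u_i,y_i)$, $1\le i\le n$, of
$(X,U,Y)\in\R^p\times[0,1]\times\{1,2\}$, where
\begin{equation}\label{model}
X\mid(Y=c,U=u)\sim\cN(\mu^{(c)}(u),\Sigma(u)),\qquad
\Sigma(u)=L(u)L(u)^\top+\sigma(u)^2I_p .
\end{equation}
The loading matrix $L(u)$ is $p\times k$, with $1\le k<p$ known. Let
$\delta=\mu^{(1)}-\mu^{(2)}$ and $\Sigma^{tot}_\rho=\Sigma+\rho\delta\delta^\top$
for $\rho>0$. If $(L(u),\delta(u))$ has rank $k+1$, the top $k+1$ eigenvectors
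$R_1(u)$ of $\Sigma^{tot}_\rho(u)$ span
\[
V(u)=\col(L(u),\delta(u)),
\]
whatever the value of $\rho$. This space contains the discriminant direction
$\Sigma(u)^{-1}\delta(u)$ \citep[Theorem~1]{ouyang}. For an estimator
$\hat R_1(u)$ with $k+1$ orthonormal columns, the loss is
\[
\cL(\hat R_1)=\sup_{u\in[0,1]}d(R_1(u),\hat R_1(u)),\qquad
d(R,R')=\|RR^\top-R'R'^\top\|\le1 .
\]

\subsection{The Kernel Estimator and Its Error Bound}

\citet{ouyang} take the top eigenvectors of a Nadaraya--Watson estimate of
$\Sigma^{tot}_\rho(u)$ with bandwidth $h$. We refer to their model conditions
as (O).
\begin{itemize}
\item[(O1)] The class probabilities are fixed. The index $U$ is independent of
$Y$, and its density on $[0,1]$ is bounded away from zero and bounded together
with two derivatives.
\item[(O2)] The functions $\mu^{(c)}$, $L$ and $\sigma$ are twice continuously
differentiable, and $L$ has orthogonal columns of nonincreasing length. The
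number $M$ is the supremum of $\|\mu^{(c)}\|$ and of the $\|\cdot\|_\infty$
norms of its first two derivatives. The number $\Delta_1$ is defined in the same
way from $L$, and $\gamma$ from $\sigma$. Also $\Delta_k=\inf_us_{\min}(L(u))$.
\item[(O3)] All the spaces $\col(L(u))$ lie in one subspace of dimension $r$.
\item[(O4)] The squared sine of the angle between $\delta(u)$ and $\col(L(u))$
is at least a constant $C_\phi>0$.
\end{itemize}
Put $D=\Delta_k\wedge\inf_u\|\delta(u)\|$. For $\rho=O(1)$, $h\to0$ and
$\log p=o(nh)$, their Theorem~2 states that
$\cL\lesssim B_n/(\Delta_k^2\wedge\rho\inf_u\|\delta\|^2)$ with probability
$1-O(h^{-4}np^{-11.5})$, provided this ratio tends to zero. The ratio is at
least of order $B_n/D^2$. The quantity $B_n$ is a long sum of nonnegative terms,
and we only need that
\begin{equation}\label{Bn}
B_n\ge h^2(\Delta_1^2kp+M^2p)
+\{\Delta_1^2\sqrt k+\gamma(\Delta_1+\gamma)\sqrt p\}\sqrt{\frac{\log p}{nh}} .
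\end{equation}
For $k,r=O(1)$, $\rho\asymp1$, $\Delta_1\vee M\lesssim D$ and
$\gamma\lesssim Dp^{-1/2}$, their Corollary~1 deduces the rate
$p^{1/5}(\log p)^{2/5}n^{-2/5}$.

\section{Rate-Optimal Dynamic Supervised PCA}
\label{sec3}

\subsection{Parameter Estimation}
\label{sec:est}

Over a short interval, $\col(L(u))$ is the graph of a smoothly varying linear
map over a fixed pilot subspace. We estimate this map by regressing the data on
their pilot coordinates. Polynomial graphs over an estimated subspace are
familiar from manifold estimation \citep{aamari}. Our regressors are noisy, so
we use the classical moment correction for errors in variables \citep{fuller}.
We alternate between the subspace and the unknown noise variance, in the spirit
of \citet{zhang}.

Fix an integer $\ell\ge0$ and a bandwidth $h$ with $1/h$ an integer. Cut $[0,1]$
into cells of length $h$, each of which is treated separately. Map a cell
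affinely onto $[0,1]$, and let $t_1\le\dots\le t_N$ be the images of the indices
in it. For a sequence $a=(a_i)$, write $\av{a}=N^{-1}\sum_ia_i$. Let $H_c(a)$ be
the least squares polynomial of degree at most $2\ell$ fitted to
$\{(t_i,a_i):y_i=c\}$, and put
\[
a_i^\circ=a_i-H_{y_i}(a)(t_i),\qquad [a,a']=\av{a^\circ(a'^\circ)^\top}.
\]
For a matrix function $A$, the symbol $Aa$ denotes the sequence $(A(t_i)a_i)$.

Let $W$ hold the top $k$ eigenvectors of $[x,x]$, and define
\[
\Pi=I_p-WW^\top,\qquad \Phi(t)=(1,t,\dots,t^\ell)^\top\otimes I_k,\qquad
w_i=\Phi(t_i)W^\top x_i .
\]
Start from the $p\times k$ polynomial $B=0$ and repeat the following update
$\ell$ times:
\begin{equation}\label{update}
\begin{gathered}
Q=\Pi-BW^\top,\qquad
\hat\sigma_i^2=\|(Qx)_i^\circ\|^2/\|Q(t_i)\|_F^2,\\
B(t)\leftarrow[\Pi x,w]\bigl([w,w]-\av{\hat\sigma^2\Phi\Phi^\top}\bigr)^{-1}\Phi(t).
\end{gathered}
\end{equation}
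Set $\hat F=W+B$ and $\hat Q=I_p-\hat FW^\top$. Then $\col(\hat F)$ estimates
$\col(L)$, and $\hat Q$ projects onto $\col(\Pi)$ along $\col(\hat F)$. We also
obtain a \emph{plain} and an \emph{adjusted} estimate of each mean,
\begin{equation}\label{means}
\tilde\mu^{(c)}=H_c(x),\qquad
\hat\mu^{(c)}=\tilde\mu^{(c)}+H_c(\hat Qx)-\hat Q\tilde\mu^{(c)} .
\end{equation}
The adjustment removes the factors from each observation before averaging. If a
step is undefined, the output is arbitrary.

\subsection{Implementation}

The means and the loadings generally need different bandwidths, so
Algorithm~\ref{alg} runs the procedure twice. Apart from polynomial fits, each
cell costs one singular value decomposition and $\ell$ linear systems of order
$k(\ell+1)$.

\begin{algorithm}[ht]
\KwIn{The sample, $k$, $\ell$, bandwidths $h_1,h_2$, and a choice of plain or
adjusted means.}
\textbf{Step 1:} Apply Section~\ref{sec:est} with bandwidth $h_1$ to the first
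$\lfloor n/2\rfloor$ observations. Call the chosen mean estimates
$\check\mu^{(1)},\check\mu^{(2)}$.

\textbf{Step 2:} Apply Section~\ref{sec:est} with bandwidth $h_2$ to the vectors
$x_i-\check\mu^{(y_i)}(u_i)$ from the remaining observations, and keep $\hat F$.

\textbf{Step 3:} Return an orthonormal basis $\hat R_1(u)$ of a
$(k+1)$-dimensional space $\hat V(u)$ containing $\col(\hat F(u))$ and
$\check\mu^{(1)}(u)-\check\mu^{(2)}(u)$.
\caption{Local polynomial DSPCA}
\label{alg}
\end{algorithm}

\subsection{Theoretical Results}

Fix smoothness orders $0<\alpha\le\ell+1$ and $1\le\beta\le\ell+1$, and
constants $0<c_0\le1/2\le C_0$.

\begin{assumption}\label{a1}
The joint density of $(Y,U)$ on $\{1,2\}\times[0,1]$ lies between $c_0$ and $C_0$.
\end{assumption}
\begin{assumption}\label{a2}
For all $u$, $s_{\min}(L(u))\ge\Delta$ and $0\le\sigma(u)\le\gamma$.
\end{assumption}
\begin{assumption}\label{a3}
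For all $u$, $\dist\{\delta(u),\col(L(u))\}\ge m\vee s\|\delta(u)\|$, where
$0<s\le1$ and $0<m\le s\Delta$.
\end{assumption}
\begin{assumption}\label{a4}
We have $|\mu^{(c)}|_\alpha\le m\Lambda_1^\alpha$ for $c=1,2$. We have
$|L|_j\le\Delta\Lambda_2^j$ for $j=\beta$ and for all integers $1\le j<\beta$.
\end{assumption}

Here $m$ measures the class separation not explained by the factors, and $s$
bounds the sine of the angle in (O4) from below. Since $m$ is only a lower
bound, $m\le s\Delta$ can always be arranged by decreasing $m$ and increasing
$\Lambda_1$. The numbers $\Lambda_1,\Lambda_2>0$ are the speeds of the means and
the loadings. All of $p,k,\gamma,\Delta,m,s,\Lambda_1,\Lambda_2$ may depend on
$n$. For $z\ge0$, define
\begin{gather*}
\tau_1=\frac\gamma m,\qquad
\tau_2=\frac\gamma\Delta+\frac{\gamma^2}{\Delta^2},\qquad
\nu_j(h)=\sqrt{\frac{j+z+\log(1/h)}{nh}},\\
E_1=(\Lambda_1h_1)^\alpha+\tau_1\nu_p(h_1),\qquad
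E_2=(\Lambda_2h_2)^\beta+\tau_2\nu_p(h_2).
\end{gather*}

\begin{theorem}\label{thm1}
There are $c,C>0$, depending only on $\ell,\alpha,\beta,c_0,C_0$, with the
following property. If Assumptions~\ref{a1}--\ref{a4} hold and
$\nu_k(h_1)\vee\nu_k(h_2)\le c$, then Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\cL(\hat R_1)\le C\Bigl\{E_1+\frac{E_2}{s}+\frac{\Gamma}{m}\nu_k(h_1)\Bigr\}
\end{equation}
with probability at least $1-e^{-z}$, in each of two cases:
\begin{enumerate}
\item[(a)] plain means are used, and $\Gamma=\sup_u\|L(u)\|$;
\item[(b)] adjusted means are used, $\Lambda_2h_1+\tau_2\nu_p(h_1)\le c$, and
$\Gamma=\Delta\{(\Lambda_2h_1)^\beta+E_2\}$.
\end{enumerate}
\end{theorem}

The last term in \eqref{main} is the leakage of the factors into the means.
Under (O), it is absorbed by the other two.

\begin{corollary}\label{cor1}
Assume (O1), (O2) and (O4). Use adjusted means, $\ell=1$ and $h_1=h_2=h$, where
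$nh\ge C\{k+\log(np)\}$. With probability at least $1-(np)^{-12}$,
\[
\cL(\hat R_1)\lesssim\frac{B_n^*}{D^2},\qquad
B_n^*=h^2(\Delta_1^2\sqrt{kp}+MD\sqrt p)+\gamma(D+\gamma)\sqrt{\frac{p+\log n}{nh}} .
\]
\end{corollary}

The earlier theorem is informative only if $\log n\lesssim\log p$, and by
\eqref{Bn} its hypotheses force $k\log p=o(nh)$. Corollary~\ref{cor1} then
applies, and $B_n^*\lesssim B_n/\sqrt{\log p}$ because $D\le\Delta_1\wedge2M$.
The bias is smaller by a factor of at least $\sqrt p$, and every stochastic term
that does not vanish with $\gamma$ has disappeared.

We turn to optimality. Define
\begin{equation}\label{psi}
\psi(a,\Lambda,\tau)=\min_{(\log n)/n\le h\le1}
\Bigl\{(\Lambda h)^a+\tau\sqrt{\frac{p+\log(1/h)}{nh}}\Bigr\},
\end{equation}
and let $\psi_1=\psi(\alpha,\Lambda_1,\tau_1)$ and
$\psi_2=\psi(\beta,\Lambda_2,\tau_2)$. For $p\ge\log n$ and $\Lambda\ge1$,
balancing the two terms gives
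\begin{equation}\label{explicit}
1\wedge\psi(a,\Lambda,\tau)\asymp1\wedge
\Bigl\{\Bigl(\frac{\Lambda\tau^2p}{n}\Bigr)^{a/(2a+1)}
+\Bigl(\frac{\Lambda\log n}{n}\Bigr)^a\Bigr\}.
\end{equation}
Fix $C_1\ge2$. Let $\cP$ be the class of models \eqref{model} that satisfy
Assumptions~\ref{a1}--\ref{a4} and $\sup_u\|L(u)\|\le C_1\Delta$.

\begin{theorem}\label{thm2}
Let $n\ge3$, $p\ge2k+2$ and $\Lambda_1,\Lambda_2\ge1$. Then
\[
\inf_{\hat R_1}\sup_{\cP}\E\,\cL(\hat R_1)\gtrsim
\psi_*:=1\wedge\Bigl(\psi_1+\frac{\psi_2}{s}\Bigr).
\]
Suppose also that $k\le C_1\log n$ and that at least one of the following holds:
\[
\text{(i) }\ s\Delta\le C_1m,\qquad\quad
\text{(ii) }\ \Delta^2\log n\le C_1\gamma^2(p+\log n).
\]
Then Algorithm~\ref{alg}, with inputs determined by the parameters of $\cP$,
satisfies $\sup_{\cP}\E\,\cL(\hat R_1)\lesssim\psi_*$. The constants depend only
on $\ell,\alpha,\beta,c_0,C_0,C_1$.
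\end{theorem}

Case (i) allows every noise level, including $\gamma=0$. Case (ii) allows the
class separation to be arbitrarily weak relative to the factors. Three features
of the rate deserve comment. First, $\tau_1$ has no quadratic term, whereas
$B_n/D^2$ charges $\gamma^2/\|\delta\|^2$ for a weak mean difference. Second,
the factor $1/s$ is the exact price of weakening (O4). Third, the last term of
\eqref{explicit} comes from gaps in the design and persists without noise, as in
scalar interpolation \citep{bauer}.

\begin{corollary}\label{cor2}
Fix $k$ and $C_1\ge2$. Let $g\ge0$, $r\ge k+1$ and $p\ge(2k+2)\vee\log n$. Over
the models satisfying (O), $\Delta_1\vee M\le C_1D$ and $\gamma\le gD$,
\[
\inf_{\hat R_1}\sup\E\,\cL(\hat R_1)\asymp
1\wedge\sqrt p\,\Bigl\{(g+g^2)^{4/5}n^{-2/5}+\Bigl(\frac{\log n}{n}\Bigr)^2\Bigr\}.
\]
For $g\asymp p^{-1/2}$ this is
$1\wedge\{p^{1/10}n^{-2/5}+p^{1/2}(\log n/n)^2\}$, which tends to zero if and
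only if $p=o\{(n/\log n)^4\}$.
\end{corollary}

The case $g\asymp p^{-1/2}$ is the class in Corollary~1 of \citet{ouyang}. The
rate does not depend on $r$, so (O3) does not help once the loading space is
allowed to move. The next result explains why we changed the estimator.

\begin{proposition}\label{prop}
Let $\log n=o(p)$ and $p=o(n^4)$, and fix $\rho>0$. There is a sequence of
models in the class of Corollary~\ref{cor2}, with $k=1$ and $g=p^{-1/2}$, for
which the following holds. For every nonnegative kernel and every deterministic
bandwidth sequence, the estimator of \citet{ouyang} is undefined at $u=0$ or
satisfies
\[
d(R_1(0),\hat R_1(0))\ge c\,p^{1/12}n^{-1/3},
\]
with probability at least $1/2$ for all large $n$.
\end{proposition}

Thus the kernel estimator cannot improve on $(p^{1/4}/n)^{1/3}$, while the
leading term of the optimal rate is $(p^{1/4}/n)^{2/5}$. For $p\asymp\sqrt n$,
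the lower bound $n^{-7/24}$ even exceeds the rate $n^{-3/10}(\log n)^{2/5}$
stated by \citet{ouyang}, so their statement needs a restriction near the
endpoints. The reason is that their proof expands the design density across $0$
and $1$, where it jumps. Our bounds hold on all of $[0,1]$.

\subsection{Extension to Quadratic Discriminant Analysis}

Now let class $c$ have covariance $L^{(c)}L^{(c)\top}+\sigma^2I_p$, where
$L^{(c)}(u)$ is $p\times k_c$. Put $L=(L^{(1)},L^{(2)})$ and $k=k_1+k_2$.
\citet[Theorem~3]{ouyang} showed that the Bayes rule depends only on the
projection of $X$ onto $V(u)=\col(L(u),\delta(u))$, but gave no estimation rate.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{a1}--\ref{a4} hold for this $L$. Run Steps 1 and 2 of
Algorithm~\ref{alg} on each class separately, with rank $k_c$, and use
$\hat F=(\hat F^{(1)},\hat F^{(2)})$ in Step 3. Then the conclusion of
Theorem~\ref{thm1} holds.
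\end{theorem}

\section{Conclusion}

We have determined the minimax rate for uniform estimation of the DSPCA subspace
under the conditions of Theorem~\ref{thm2}, which include the setting of
Corollary~1 of \citet{ouyang}. Some questions remain. We do not claim sharpness
when $k\gg\log n$, when (i) and (ii) both fail, or for classes with
$m\gg s\Delta$. Our bandwidths depend on the class parameters and $k$ is assumed
known. Data-driven tuning and numerical performance are not studied here.

\newpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}

Lemmas~\ref{s1}--\ref{s5} analyze the procedure of Section~\ref{sec:est} on one
cell. Only the first is probabilistic. The proofs of the main results follow
them.

The procedure is scale equivariant, so in the lemmas we take $\Delta=1$.
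Functions on the cell are written in the variable $t\in[0,1]$. To cover both
steps of Algorithm~\ref{alg}, we consider data of the form
\begin{equation}\label{local}
x_i=q_{y_i}(t_i)+r_i+L(t_i)f_i+\xi_i,\qquad f_i=\theta_i+\zeta_i .
\end{equation}
Given the indices and labels, $\theta_i\sim\cN(0,I_k)$ and
$\xi_i\sim\cN(0,\sigma_i^2I_p)$ are all independent, with $\sigma_i\le\gamma$.
The vectors $r_i,\zeta_i$ are then nonrandom, with $\|r_i\|\le b$ and
$\|\zeta_i\|\le\bar\zeta\le1$, where $b>0$. The $q_c$ are polynomials of degree
at most $\ell$. Write
\begin{gather*}
\nu_j=\nu_j(h),\qquad\omega=\Lambda_2h,\qquad\eta=(\gamma+\gamma^2)\nu_p,\\
\vartheta_i=(f_i^\top,1_{y_i=1},1_{y_i=2},r_i^\top/b)^\top .
\end{gather*}
Let $\varphi_i$ have entries $1_{y_i=c}\,t_i^j$ for $c=1,2$ and
$0\le j\le2\ell$, and put $\Psi=\av{\varphi\varphi^\top}$. For a matrix function
$A$, let $\|A\|_*=\sup_t\|A(t)\|+|A|_1$. This norm is submultiplicative. On
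polynomials of bounded degree, it is equivalent to the largest norm of a
coefficient.

\begin{lemma}\label{s1}
If $\nu_k$ is below a small constant, the following hold with probability at
least $1-he^{-z}/2$.
\begin{enumerate}
\item[(a)] $N\asymp nh$ and $\Psi\succeq cI$.
\item[(b)] For all $j\le N$ and both classes $c$,
\begin{gather*}
\Bigl\|\sum_{i\le j}(\theta_i\theta_i^\top-I)\Bigr\|
+\Bigl\|\sum_{i\le j}1_{y_i=c}\theta_i\Bigr\|\le CN\nu_k,\qquad
\Bigl\|\sum_{i\le j}\vartheta_i\vartheta_i^\top\Bigr\|\le CN,\\
\Bigl\|\sum_{i\le j}\xi_i\vartheta_i^\top\Bigr\|\le CN\gamma\nu_p,\qquad
\Bigl\|\sum_{i\le j}(\xi_i\xi_i^\top-\sigma_i^2I)\Bigr\|
\le CN\gamma^2(\nu_p+\nu_p^2).
\end{gather*}
\item[(c)] $\|H_c(r+L\theta+\xi)\|_*\le C(b+\nu_k\sup_t\|L\|+\gamma\nu_p)$ for
both classes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z'=z+\log(1/h)$. Since $k\ge1$, enlarging the constants makes each of the
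finitely many failure probabilities below an arbitrarily small multiple of
$e^{-z'}$.

(a) Split the cell into $4\ell+1$ equal intervals. By Assumption~\ref{a1} and
the binomial Chernoff bound, each class has between $cnh$ and $Cnh$ points in
each interval, except with probability $Ce^{-cnh}$. Take a scalar polynomial $P$
of degree at most $2\ell$ with a unit coefficient vector. The minimizers of
$|P|$ on the $2\ell+1$ odd-numbered intervals are $1/(4\ell+1)$-separated.
Lagrange interpolation at these points shows that $|P|\ge c$ throughout one of
the intervals. Hence $\Psi\succeq cI$.

(b) Condition on the indices and labels. The unit sphere of $\R^d$ has a
$1/4$-net with at most $9^d$ points. The norm of a matrix is at most twice the
maximum of its bilinear form over such nets, and for a symmetric matrix the
absolute quadratic form suffices \citep[Sections 4.2 and 4.4]{vershynin}. For
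$Z\sim\cN(0,1)$, we have $\log\E e^{\lambda(Z^2-1)}\le2\lambda^2$ when
$|\lambda|\le1/4$. Doob's inequality for the exponential of the partial sums
therefore gives, for a unit vector $a$,
\[
\rP\Bigl\{\max_j\Bigl|\sum_{i\le j}\{(a^\top\xi_i)^2-\sigma_i^2\}\Bigr|
>C\gamma^2(\sqrt{Nx}+x)\Bigr\}\le2e^{-x}.
\]
Taking $x=C(p+z')$ and a union bound over the net proves the last inequality.
The same argument with $x=C(k+z')$, and its Gaussian version, prove the first.
The second follows because $\|\av{\theta\theta^\top}\|\le C$ and $\vartheta_i$
differs from $(\theta_i^\top,0)^\top$ by a vector of norm at most $2$. For the
third, condition also on the $\theta_i$. For unit vectors $a,a'$, the terms
$(a^\top\xi_i)(\vartheta_i^\top a')$ are independent centered Gaussians with
total variance at most $CN\gamma^2$. There are at most $9^{2p+k+2}$ pairs of net
points, so Doob's inequality applies again.

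(c) The vector $\av{1_{y=c}t^j(L\theta+\xi)}$ is centered Gaussian. Its
covariance has trace at most $(k\sup\|L\|^2+p\gamma^2)/N$ and norm at most
$(\sup\|L\|^2+\gamma^2)/N$. By Gaussian concentration, its norm is at most
$C(\nu_k\sup\|L\|+\gamma\nu_p)$. Also $\|\av{r\varphi^\top}\|\le Cb$. The
coefficients of $H_1(a)$ and $H_2(a)$ are the columns of
$\av{a\varphi^\top}\Psi^{-1}$, so (a) completes the proof.
\end{proof}

In Lemmas~\ref{s2}--\ref{s5}, we work on this event and assume
\begin{equation}\label{small}
\omega+\eta+\nu_k+b+\bar\zeta\le c_*
\end{equation}
for a sufficiently small constant $c_*$. We write $\cS(a)$ for any sequence
$A\vartheta$ with $\|A\|_*\le Ca$. For example, $f=\cS(1)$, $\varphi=\cS(1)$ and
$r=\cS(b)$. The function $A$ may depend on the data.

\begin{lemma}\label{s2}
Let $\|A\|_*,\|A'\|_*\le C$, where $A,A'$ may depend on the data. Then
\begin{equation}\label{rules}
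\begin{gathered}
{}[\cS(a),\cS(a')]=O(aa'),\qquad [A\xi,\cS(a)]=O(\gamma\nu_pa),\\
[A\xi,A'\xi]=\av{\sigma^2AA'^\top}+O(\eta),
\end{gathered}
\end{equation}
in spectral norm. The same bounds hold with each $[v,v']$ replaced by
$\av{vv'^\top}$. Moreover,
\begin{equation}\label{fits}
\|H_c(\cS(a))\|_*\le Ca,\qquad\|H_c(A\theta)\|_*\le C\nu_k,\qquad
\|H_c(A\xi)\|_*\le C\gamma\nu_p,
\end{equation}
and $[\Phi f,\Phi f]\succeq cI$.
\end{lemma}

\begin{proof}
Since the $t_i$ are ordered, summation by parts gives, for any matrices $\Xi_i$,
\[
\Bigl\|\sum_iA(t_i)\Xi_iA'(t_i)^\top\Bigr\|
\le\|A\|_*\|A'\|_*\max_j\Bigl\|\sum_{i\le j}\Xi_i\Bigr\|.
\]
With Lemma~\ref{s1}(b) and $\gamma^2(\nu_p+\nu_p^2)\le\eta+\eta^2$, this proves
the bounds for $\av{vv'^\top}$. It also bounds $\|\av{v\varphi^\top}\|$ by $Ca$,
$C\nu_k$ and $C\gamma\nu_p$ for $v=\cS(a)$, $A\theta$ and $A\xi$, respectively.
These bounds give \eqref{fits}. They also give \eqref{rules}, because
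\[
[v,v']=\av{vv'^\top}-\av{v\varphi^\top}\Psi^{-1}\av{\varphi v'^\top}.
\]
In the same way, $[\Phi\theta,\Phi\theta]=\av{\Phi\Phi^\top}+O(\nu_k)$, and
$\av{\Phi\Phi^\top}\succeq cI$ by Lemma~\ref{s1}(a). Replacing $\theta$ by $f$
changes the left side by $O(\bar\zeta)$, by the Cauchy--Schwarz inequality.
\end{proof}

The fit $H_c$ reproduces polynomials of degree $2\ell$. Subtracting
$q_{y_i}(t_i)$ from $x_i$ therefore leaves $x^\circ$, $w^\circ$ and $(Qx)^\circ$
unchanged. It thus leaves $W$ and $\hat F$ unchanged, and subtracts $q_c$ from
both estimates in \eqref{means}. We may and do take $q_c=0$ in the next three
proofs. Put
\[
L_0=L(0),\qquad\kappa=\omega+b+\eta,\qquad e_*=\omega^\beta+b+\eta .
\]
By Assumption~\ref{a4}, $\|L-L_0\|_*\le2\omega$, and hence
\begin{equation}\label{frozen}
x=L_0f+v+\xi,\qquad v=(L-L_0)f+r=\cS(\omega+b).
\end{equation}

\begin{lemma}\label{s3}
We have $\|\Pi L_0\|\le C\kappa$.
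\end{lemma}

\begin{proof}
Let $T=[f,f]$ and $Z=[v+\xi,f]$. Lemma~\ref{s2} gives $T\succeq cI$,
$\|Z\|\le C\kappa$ and $[v+\xi,v+\xi]=\av{\sigma^2}I+O(\kappa)$. Put
$\bar L=L_0+ZT^{-1}$, so that $s_{\min}(\bar L)\ge1/2$. Completing the square
gives
\[
[x,x]-\av{\sigma^2}I=\bar LT\bar L^\top+\Xi,\qquad\|\Xi\|\le C\kappa .
\]
By Weyl's inequality, the last $p-k$ eigenvalues of the left side are at most
$\|\Xi\|$ in absolute value. Their eigenvectors span $\col(\Pi)$, so
$\|\Pi\bar LT\bar L^\top\|\le2\|\Xi\|$. Multiply on the right by
$\bar L(\bar L^\top\bar L)^{-1}T^{-1}$, which has bounded norm. This gives
$\|\Pi\bar L\|\le C\kappa$, and the claim follows.
\end{proof}

Lemma~\ref{s3} implies that $A_0=W^\top L_0$ has $s_{\min}(A_0)\ge1/2$. Define
\[
J=A_0^{-1}W^\top,\qquad K(t)=JL(t)=I+J\{L(t)-L_0\},\qquad G=\Pi LK^{-1}.
\]
Then $\|J\|\le2$, $J\Pi=0$, $\|K-I\|_*\le4\omega$ and $\|G\|_*\le C\kappa$.

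Consider these functions in the variable $\omega t$, which ranges over an
interval of length at most one. In that variable, $\Pi L$ and $K$ are bounded,
as are all their seminorms of the orders listed in Assumption~\ref{a4}. By the
Leibniz rule and $\|K^{-1}\|\le2$, the same is true of $K^{-1}$ and $G$.
Returning to $t$, we get $|G|_\beta\le C\omega^\beta$. Since $\beta\ge1$, the
Taylor polynomial $G^*=\Theta^*\Phi$ of $G$ at $0$, of degree
$\lceil\beta\rceil-1$, satisfies
\begin{equation}\label{taylor}
\|G-G^*\|_*\le C\omega^\beta,\qquad\|\Theta^*\|\le C\kappa .
\end{equation}
For a $p\times k$ function $P$, let $Q_P=\Pi-PJ$. If $\|P-G\|_*\le1$, then
\begin{equation}\label{QP}
Q_PL=(G-P)K,\qquad Q_Px=Q_P\xi+\cS(\|P-G\|_*+b).
\end{equation}

\begin{lemma}\label{s4}
We have $\hat Q=Q_{\hat G}$ for a polynomial $\hat G$ with
$\|\hat G-G\|_*\le Ce_*$. In particular, $\sup_t\|\hat Q(t)L(t)\|\le Ce_*$.
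\end{lemma}

\begin{proof}
Let $B_j$ be the polynomial after $j$ updates. Put $G_j=B_jA_0$ and
$e_j=\|G_j-G\|_*$. The matrix $Q$ in the next update is $Q_{G_j}$, and its
columns lie in $\col(\Pi)$. We have $e_0\le C\kappa$. We claim that
$e_j\le C\kappa$ implies that the next update is defined and that
\begin{equation}\label{recursion}
e_{j+1}\le C(e_*+\omega e_j^2).
\end{equation}

\emph{Step 1: the noise estimates.} Write $Q=Q_{G_j}$ and $a=(Qx)^\circ$. By
\eqref{QP} and \eqref{fits}, $a=Q\xi+\cS(e_j+b+\eta)$. For $0\le l\le2\ell$, let
\[
g_l(t)=\frac{(p-k)t^l}{\|Q(t)\|_F^2}=\frac{t^l}{1+\|G_j(t)J\|_F^2/(p-k)} .
\]
The values and increments of $G_jJ$ have rank at most $p-k$, so $\|g_l\|_*\le C$.
Now
\[
\av{t^l(\hat\sigma^2-\sigma^2)}
=\frac1{p-k}\tr\av{g_l(aa^\top-\sigma^2QQ^\top)} .
\]
The matrix on the right has its columns in $\col(\Pi)$, so its normalized trace
is at most its spectral norm in absolute value. Lemma~\ref{s2} gives
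\begin{equation}\label{varsigma}
\varsigma:=\max_{l\le2\ell}|\av{t^l(\hat\sigma^2-\sigma^2)}|\le C(\eta+b^2+e_j^2).
\end{equation}

\emph{Step 2: the regression.} Let $\bar w=\Phi Jx=(I\otimes A_0^{-1})w$. In
these coordinates, \eqref{update} reads $G_{j+1}=\hat\Theta\Phi$, where
\[
\hat\Theta\Omega=[\Pi x,\bar w],\qquad
\Omega=[\bar w,\bar w]-\av{\hat\sigma^2\Phi JJ^\top\Phi^\top}.
\]
By \eqref{frozen} and $JL_0=I$, we have
$\bar w=\Phi f+\cS(\omega+b)+\Phi J\xi$. Lemma~\ref{s2} then gives
\[
\Omega=[\Phi f,\Phi f]+O(\kappa+\varsigma)\succeq cI .
\]
Since $\Pi x=Q_{G^*}x+\Theta^*\bar w$,
\[
(\hat\Theta-\Theta^*)\Omega
=[Q_{G^*}x,\bar w]+\Theta^*\av{\hat\sigma^2\Phi JJ^\top\Phi^\top}.
\]
By \eqref{taylor}, \eqref{QP} and \eqref{rules}, the first term on the right is
\[
\av{\sigma^2Q_{G^*}J^\top\Phi^\top}+O(e_*)
=-\Theta^*\av{\sigma^2\Phi JJ^\top\Phi^\top}+O(e_*),
\]
where we used $\Pi J^\top=0$. Hence
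$\|\hat\Theta-\Theta^*\|\le C(e_*+\kappa\varsigma)$. Together with
\eqref{taylor}, \eqref{varsigma} and $\kappa\le\omega+e_*$, this proves
\eqref{recursion}.

There are only $\ell$ updates, so the constants stay bounded. Induction gives
$e_j\le C(e_*+\omega^{j+1})\le C\kappa$ for $j\le\ell$. As $\ell+1\ge\beta$, we
may take $\hat G=G_\ell$. The last assertion follows from \eqref{QP}.
\end{proof}

\begin{lemma}\label{s5}
If all $\zeta_i=0$, then $\hat\mu^{(c)}-q_c=L\zeta'+r'$ for functions
$\zeta',r'$ with
\[
\sup_t\|\zeta'\|\le C(\nu_k+b+\gamma\nu_p),\qquad
\sup_t\|r'\|\le C(\omega^\beta\nu_k+b+\gamma\nu_p).
\]
\end{lemma}

\begin{proof}
The functions $H_c(\hat Qx)$ and $\hat Q\tilde\mu^{(c)}$ take values in
$\col(\Pi)$. On that space, $J$ vanishes and $\hat Q$ is the identity. By
\eqref{means}, \eqref{fits} and Lemma~\ref{s4},
\begin{align*}
J\hat\mu^{(c)}&=H_c(K\theta+Jr+J\xi)=O(\nu_k+b+\gamma\nu_p),\\
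\hat Q\hat\mu^{(c)}&=H_c\{(G-\hat G)K\theta+\hat Qr+\hat Q\xi\}
=O(e_*\nu_k+b+\gamma\nu_p).
\end{align*}
Since $LK^{-1}J=GJ+WW^\top$, we have $I=LK^{-1}J+\hat Q+(\hat G-G)J$. Take
\[
\zeta'=K^{-1}J\hat\mu^{(c)},\qquad
r'=\hat Q\hat\mu^{(c)}+(\hat G-G)J\hat\mu^{(c)} .
\]
Then $\|r'\|\le C(e_*\nu_k+b+\gamma\nu_p)$. Finally, $\gamma\nu_k\le\eta\le1$,
so $\eta\nu_k=\gamma\nu_p(\nu_k+\gamma\nu_k)\le2\gamma\nu_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $\Delta=1$, so that $m\le s\le1$. Let $\cB$ be the expression in braces in
\eqref{main}. As $\cL\le1$, we may assume that $\cB$ is below a small constant.

By Taylor's theorem, the data in each cell of Step 1 follow \eqref{local} with
$\zeta_i=0$ and $b=m(\Lambda_1h_1)^\alpha$, and $\|\mu^{(c)}-q_c\|\le b$ on the
cell. Note that $b+\gamma\nu_p(h_1)=mE_1$. Apply Lemma~\ref{s1}(c) in case (a).
In case (b), \eqref{small} holds, and we apply Lemma~\ref{s5}. A union bound
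over the $1/h_1$ cells shows that, with probability at least $1-e^{-z}/2$,
\begin{equation}\label{stage1}
\mu^{(c)}-\check\mu^{(c)}=L\zeta^{(c)}+r^{(c)},\qquad\|r^{(c)}\|\le Cm\cB,
\end{equation}
on all of $[0,1]$. Here $\zeta^{(c)}=0$ in case (a), and
$\|\zeta^{(c)}\|\le C\{\nu_k(h_1)+mE_1\}$ in case (b).

Condition on a first half of the sample for which \eqref{stage1} holds. The
centered data of Step 2 follow \eqref{local} with $q_c=0$, $b=Cm\cB$ and
$\zeta_i=\zeta^{(y_i)}(u_i)$. Now $\omega^\beta+\eta=E_2$, so \eqref{small}
holds. By Lemma~\ref{s4}, with probability at least $1-e^{-z}/2$,
\[
\sup_u\|\hat Q(u)L(u)\|\le\bar e:=C(E_2+m\cB).
\]
Since $I-\hat Q=\hat FW^\top$, it follows that
\begin{equation}\label{stage2}
\dist\{L(u)a,\hat V(u)\}\le\bar e\|a\|\qquad\text{for all }u\text{ and }a\in\R^k.
\end{equation}

Fix $u$ and a unit vector $v=La+a'\delta\in V(u)$. Projecting off $\col(L)$ and
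using Assumption~\ref{a3} gives $|a'|\le1/m$ and $\|a'\delta\|\le1/s$. Thus
$\|a\|\le\|La\|\le2/s$. Write $\zeta=\zeta^{(1)}-\zeta^{(2)}$. By \eqref{stage1},
\[
v=L(a+a'\zeta)+a'(\check\mu^{(1)}-\check\mu^{(2)})+a'(r^{(1)}-r^{(2)}).
\]
The middle term lies in $\hat V(u)$, so
\[
\dist\{v,\hat V(u)\}\le2\bar e/s+\bar e\|\zeta\|/m+C\cB .
\]
The first term is $O(\cB)$ because $m\le s$. The second vanishes in case (a). In
case (b), it is at most $C\{E_2\nu_k(h_1)/m+E_1E_2+\cB\}=O(\cB)$. For two spaces
of equal dimension, $d$ is the largest distance from a unit vector of one to the
other. This proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
By (O2), $|\mu^{(c)}|_2\le M\sqrt p$ and $\|L''\|\le\Delta_1\sqrt{kp}$. For
$0<x\le1/2$, Taylor's theorem toward the farther endpoint gives
$\|L'(u)\|\le2\Delta_1/x+x\Delta_1\sqrt{kp}/2$. Taking $x=(kp)^{-1/4}/2$ yields
$\|L'\|\le5\Delta_1(kp)^{1/4}$. Since $D\le\Delta_1$,
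Assumptions~\ref{a1}--\ref{a4} hold with $\alpha=\beta=2$ and
\[
\Delta=D,\quad s=\sqrt{C_\phi},\quad m=sD,\quad
\Lambda_1^2=M\sqrt p/m,\quad\Lambda_2=5\Delta_1(kp)^{1/4}/D .
\]
Take $z=12\log(np)$. Then $E_1+E_2\lesssim B_n^*/D^2$, and the leakage term of
Theorem~\ref{thm1}(b) is $O(E_2)$. If the extra condition in that part fails,
then $E_2\gtrsim1$ and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}, upper bound]
We may assume that $\psi_*$ is below a small constant. Since $\Lambda_j\ge1$,
the minimizers $h_j^*$ in \eqref{psi} are then small. For a large constant $C'$,
choose $h_j\in[C'h_j^*,2C'h_j^*]$ with $1/h_j$ an integer. For
$0\le z\le\alpha\log n$, we have $\nu_k(h_j)\le c$ and
$E_j\le C\psi_j\sqrt{1+z}$.

Under (ii), use plain means. The ratio $(k+x)/(p+x)$ increases with $x$, so
$\nu_k(h_1)^2/\nu_p(h_1)^2\le C\log n/(p+\log n)$. The leakage term is therefore
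$O(E_1)$.

Under (i), we may assume $\gamma<\Delta$, since otherwise (ii) holds. Use
adjusted means, and replace $h_1$ by $h_1\wedge h_2$. As
$\tau_1\le C_1\tau_2/s$, we still have $E_1\le C\psi_*\sqrt{1+z}$. The leakage
term is at most $2C_1E_2/s$. Also $\tau_2\le2\tau_1$, so
\[
\Lambda_2h_1+\tau_2\nu_p(h_1)\le E_2^{1/\beta}+2E_1 .
\]
Hence either Theorem~\ref{thm1}(b) applies or $\psi_*\sqrt{1+z}\gtrsim1$.

In all cases, $\rP\{\cL>C\psi_*\sqrt{1+z}\}\le e^{-z}$ for
$0\le z\le\alpha\log n$. Integrating, and using $\cL\le1$, gives
$\E\cL\le C\psi_*+n^{-\alpha}\le C\psi_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}, lower bound]
We use localized bumps, as in scalar regression \citep{stone,bauer}. Let $U$ and
$Y$ be independent and uniform, $\sigma\equiv\gamma$ and $\mu^{(2)}=0$. Put
$p'=p-k-1\ge p/2$. For a function $\pi$ with values in
$\col(\be_{k+2},\dots,\be_p)$, consider two families:
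\begin{align*}
\text{I:}\quad&L=\Delta(\be_1,\dots,\be_k),
&&\mu^{(1)}=m(\be_{k+1}+\pi),\\
\text{II:}\quad&L=\Delta(\be_1+\pi,\be_2,\dots,\be_k),
&&\mu^{(1)}=m(\be_{k+1}+\lambda\be_1),\quad\lambda=\sqrt{s^{-2}-1}.
\end{align*}
Let $(a,\Lambda,\tau,s_0)$ be $(\alpha,\Lambda_1,\tau_1,1)$ in family I and
$(\beta,\Lambda_2,\tau_2,s)$ in family II. It suffices to prove, in each family,
the lower bound $c\{1\wedge\psi(a,\Lambda,\tau)/s_0\}$.

\emph{Step 1: admissibility.} Fix a smooth $\chi:\R\to[0,1]$, supported in
$(0,1)$, with $\chi(1/2)=1$. For $h\le1$ and a small constant $c_1$, take
\begin{equation}\label{bumps}
\pi(u)=\epsilon\sum_{j=1}^{\lfloor1/h\rfloor}\chi(u/h-j+1)v_j,\qquad
\epsilon=c_1\{s_0\wedge(\Lambda h)^a\},\qquad\|v_j\|\le1 .
\end{equation}
For each order $i\le a$ in Assumption~\ref{a4}, we have
$|\pi|_i\le C\epsilon h^{-i}\le\Lambda^i$, because
$1\wedge(\Lambda h)^a\le(\Lambda h)^i$. In family I, $\delta$ is orthogonal to
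$\col(L)$ and $\|\delta\|\ge m$. In family II, $\be_{k+1}$ is orthogonal to
$\col(L)$ and $\|\delta\|=m/s$. The singular values of $L$ lie in
$[\Delta,\sqrt2\Delta]$. All these models therefore belong to $\cP$.

\emph{Step 2: separation.} The space $V(u)$ is the graph, over the first $k+1$
coordinates, of the map $A=\pi(u)\be_{k+1}^\top$ in family I and of
$A=\pi(u)(\be_1-\lambda\be_{k+1})^\top$ in family II. In both cases
$\|A\|=\|\pi(u)\|/s_0\le1$. For two such maps, $(-A',I)$ has norm at most
$\sqrt2$, annihilates the graph of $A'$, and sends $(x,Ax)$ to $(A-A')x$. Hence
$\|A-A'\|\le2d$, and the two targets at $u$ satisfy
\begin{equation}\label{sep}
d\ge\|\pi(u)-\pi'(u)\|/(2s_0).
\end{equation}

\emph{Step 3: information.} Suppose $\gamma>0$. Given $U=u$ and $Y$, the
Kullback--Leibler divergence to the model with $\pi=0$ is at most
$2\|\pi(u)\|^2/\tau^2$. This is immediate in family I. In family II, put
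$x=\Delta^2\|\pi\|^2/(\gamma^2+\Delta^2)$. Since $\log(1+x)\ge x-x^2/2$ and
$\|\pi\|\le1$, twice the divergence is
\[
\frac{\Delta^2\|\pi\|^2}{\gamma^2}-\log(1+x)
\le\frac32\,\frac{\Delta^4\|\pi\|^2}{\gamma^2(\gamma^2+\Delta^2)}
\le\frac{3\|\pi\|^2}{\tau_2^2}.
\]

Let $h_0=(\log n)/n$. Let $h_*$ be the smallest $h\in[h_0,1]$ at which the first
term of \eqref{psi} is at least the second, with $h_*=1$ if there is none. Since
$\Lambda\ge1$,
\[
s_0\wedge\psi(a,\Lambda,\tau)\le2\{s_0\wedge(\Lambda h_*)^a\}.
\]
It remains to prove a risk bound $c\epsilon/s_0$ for some $h\asymp h_*$.

\emph{Step 4: the case $h_*>h_0$.} Take $h=h_*$. By continuity,
$nh(\Lambda h)^{2a}\le\tau^2\{p+\log(1/h)\}$, and in particular $\gamma>0$. There
is a set $\mathcal V\subset\{\pm1/\sqrt{p'}\}^{p'}$ with at least
$2\vee2^{p'/8}$ elements at mutual distances at least $1/\sqrt2$. For $p'\ge8$,
this is the Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov}. Otherwise two
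opposite vectors suffice.

In \eqref{bumps}, let one $v_j$ range over $\mathcal V$ and set the others to
zero. This gives $T=\lfloor1/h\rfloor|\mathcal V|\ge2$ alternatives to $\pi=0$,
and $\log T\ge c\{p+\log(1/h)\}$. By \eqref{sep}, the $T+1$ targets are
$\epsilon/(3s_0)$-separated in the uniform metric. By Step 3, each divergence
for the full sample is at most $2nh\epsilon^2/\tau^2$, which is at most
$(\log T)/100$ when $c_1$ is small. Under these conditions, Theorem~2.5 of
\citet{tsybakov} shows that every estimator errs by at least half the
separation, with probability at least $1/4$, in one of the models.

\emph{Step 5: the case $h_*=h_0$.} Take $h=1/T$ with
$T=\lceil4n/\log n\rceil$. Fix $v\in\{\pm1/\sqrt{p'}\}^{p'}$, and let
$v_j=\pm v$ with independent uniform signs. The number of cells containing no
$u_i$ has mean
\[
T(1-1/T)^n\ge T4^{-n/T}\ge4\sqrt n/\log n\ge4 .
\]
The indicators of emptiness are negatively correlated, so the variance is at
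most the mean. By Chebyshev's inequality, some cell is empty with probability at
least $3/4$. Given the data, the sign in the first empty cell is still uniform.
By \eqref{sep}, the two possible targets at its midpoint are at distance at
least $\epsilon/s_0$. The Bayes risk is thus at least $3\epsilon/(8s_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
By scale equivariance, take $D=1$. The proof of Corollary~\ref{cor1} places the
class inside a class $\cP$ with $\alpha=\beta=2$, $\Delta=1$,
$m=s=\sqrt{C_\phi}$, $\gamma=g$ and $\Lambda_1=\Lambda_2=Cp^{1/4}$.
Theorem~\ref{thm2}(i) and \eqref{explicit} give the upper bound.

For the lower bound, use the models of the preceding proof with
$\alpha=\beta=2$, $\Delta=m=s=1$, $\gamma=g$ and $\Lambda_1=\Lambda_2=p^{1/4}$.
In each model, $\pi$ is a scalar function times a single vector with entries
$\pm1/\sqrt{p'}$. The entries of its first two derivatives are therefore at most
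$\sqrt{p/p'}\le\sqrt2$ in absolute value. It follows that
$\Delta_1\vee M\le\sqrt2$ and $D=1$, and that (O3) holds with $r=k+1$. The
columns of $L$ are orthogonal with nonincreasing lengths, and $\delta$ is
orthogonal to them. These models thus satisfy (O).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $U$ and $Y$ be independent and uniform. Put $\Lambda=p^{1/4}$ and
$v=(p-2)^{-1/2}\sum_{j\ge3}\be_j$, and take
\[
L=\be_1,\qquad\sigma=p^{-1/2},\qquad\mu^{(2)}=0,\qquad
\mu^{(1)}(u)=\be_2+(1-e^{-\Lambda u})v .
\]
This model lies in the stated class. Its target at $0$ has projector
$P=\be_1\be_1^\top+\be_2\be_2^\top$. When the kernel estimate at $0$ is defined,
it equals
\[
\hat S=\sum_i\frac{n_{y_i}}{n}w_i(x_i-\bar x_{y_i})(x_i-\bar x_{y_i})^\top
+\rho(\bar x_1-\bar x_2)(\bar x_1-\bar x_2)^\top .
\]
Here $n_c$ is the class size and $\bar x_c=\sum_{y_i=c}w_ix_i$. The weights
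$w_i\ge0$ depend only on the indices and labels, and sum to one in each class.
Where they are undefined, substitute any weights with these properties.

We have $\hat S\be_2=\sum_ia_ix_i$, where
\[
a_i=w_i\,\be_2^\top\{(n_{y_i}/n)(x_i-\bar x_{y_i})\pm\rho(\bar x_1-\bar x_2)\},
\]
with the plus sign in class 1. Since $\log n=o(p)$, the noise in the second
coordinate is uniformly $o_P(1)$. Hence $a_i=\pm\rho w_i\{1+o_P(1)\}$ uniformly
in $i$. The $a_i$ are independent of the noise in coordinates $3,\dots,p$. Thus
\[
(I-P)\hat S\be_2=bv+p^{-1/2}\|a\|Z,\qquad
b=\sum_{y_i=1}a_i(1-e^{-\Lambda u_i}),
\]
where $Z$ is standard Gaussian on those coordinates and independent of $(a,b)$.
The squared norm of this vector is $(b^2+\|a\|^2)\{1+o_P(1)\}$.

Let $\epsilon=(\Lambda/n)^{1/3}$, which tends to zero. With probability tending
to one, $[0,\epsilon/\Lambda]$ contains at most $2\epsilon^{-2}$ indices. If
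they carry at least half of the class 1 weight, the Cauchy--Schwarz inequality
gives $\|a\|\gtrsim\epsilon$. Otherwise $b\gtrsim\epsilon$. Hence
$\|(I-P)\hat SP\|\ge c\epsilon$ with probability tending to one.

The estimated projector $\hat P$ satisfies $(I-\hat P)\hat S\hat P=0$, so
$\|(I-P)\hat SP\|\le2\|\hat S\|\|\hat P-P\|$. Finally,
$\E\tr\hat S\le8(1+2\rho)$, so $\|\hat S\|\le32(1+2\rho)$ with probability at
least $3/4$. Since $\epsilon=p^{1/12}n^{-1/3}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Each $L^{(c)}$ is a block of columns of $L$, so it inherits
Assumptions~\ref{a2} and~\ref{a4}. Lemmas~\ref{s1}--\ref{s5} hold for a single
class, with the same proofs, after deleting the other class from $\vartheta$ and
$\varphi$. Apply them to each class with $z+\log2$ in place of $z$. This gives
\eqref{stage1}, with $\zeta^{(c)}$ padded by zeros. It also gives
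$\|\hat Q^{(c)}L^{(c)}\|\le\bar e$ for $c=1,2$, and hence \eqref{stage2} with
$2\bar e$ in place of $\bar e$. The rest of the proof of Theorem~\ref{thm1} uses
only \eqref{stage1}, \eqref{stage2} and Assumptions~\ref{a2} and~\ref{a3}.
\end{proof}

\end{document}
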